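# Optimal Sampling Circuits for Verifiable Differential Privacy: Discrete Laplace and Gaussian Noise in Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

To prove that it has executed a differentially private (DP) mechanism faithfully, a server evaluates a fixed circuit that turns fair coins into noise. The sampling circuit of Sun and He's Verifiable Distributed Discrete Laplace Mechanism (VDDLM) uses $O\big(\log\frac1\delta+\log\frac\Delta\xi(\log\frac\Delta\epsilon+\log\log\frac1\delta)\big)$ coins per dimension, where $\Delta$ is the sensitivity and $\xi$ is a tolerated deviation in the privacy budget.

We reduce this bound to $O(\log\frac1\delta+\log\frac\Delta\epsilon)$, with no deviation in the budget and with all gates counted as well as the coins. More generally, we sample the discrete Laplace or discrete Gaussian distribution of any scale $t\ge1$ within statistical distance $2^{-\kappa}$ by a Boolean circuit of size $O(\kappa+\log t)$ that reads $\kappa+\log_2t+o(\kappa)$ coins. These bounds hold for a single sample in the worst case. The size is optimal up to a constant factor, and the number of coins is optimal up to the $o(\kappa)$ term.

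## 1 Introduction

The guarantee of differential privacy depends on noise that the recipient of a result is not allowed to see. Verifiable DP [1, 2] lets a server prove that this noise was generated correctly. The server and the verifier jointly determine a string of coins that only the server knows, and the server proves in zero knowledge that it applied a public sampling circuit to them. Every coin and every gate is paid for in every execution. The relevant cost of a sampler is therefore its worst-case circuit size, rather than its expected running time.

Sun and He [1] formalized this task as Verifiable Distributed Differential Privacy (VDDP) and instantiated it with VDDLM. Their circuit draws each binary digit of a geometric variable at its own precision. It achieves $(\hat\epsilon,\delta)$-DP with $|\hat\epsilon-\epsilon|\le\xi$ from

$$O\Big(\log\tfrac1\delta+\log\tfrac\Delta\xi\big(\log\tfrac\Delta\epsilon+\log\log\tfrac1\delta\big)\Big)\tag{1}$$

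coins per dimension.

Three questions remain. First, (1) is at least quadratic in the bit length of the noise scale, and large scales are the norm once real-valued queries are encoded on a fine grid [5]. Second, the tolerance $\xi$ has a price. When it is as small as $\delta$, the advantage over earlier bitwise samplers disappears. Third, the construction relies on the independence of the digits, which fails for Gaussian noise. Sun and He leave open the design of a Gaussian circuit without rejection loops. We answer all three questions with one construction. Our contributions are as follows.

- We write the discrete Laplace and discrete Gaussian distributions, up to error $2^{-\kappa}$, as mixtures of uniform distributions on subcubes. Each component has a description of $\tilde O(\sqrt\kappa)$ bits, whatever the scale $t$. **(Section 3)**
- We sample this mixture with a circuit of size $O(\kappa+\log t)$ and depth $\mathrm{polylog}\,\kappa$ that reads $\kappa+\log_2t+o(\kappa)$ coins. For $\epsilon\le1$, this replaces (1) by $O(\log\frac1\delta+\log\frac\Delta\epsilon)$ with $\xi=0$. **(Sections 4.1–4.3)**
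- We prove that every sampler of this accuracy needs $\kappa+\log_2t-o(\kappa)$ coins. For $\delta\le\epsilon$, we also show that no additive integer noise can improve the order of our DP bound. **(Section 4.3.3)**

### 1.1 Related Work

Table 1 compares the known approaches for discrete Laplace noise.

**Table 1.** Worst-case cost of one sample of scale $t=\Delta/\epsilon$ with failure probability $2^{-\kappa}$. *SD*: the output is guaranteed to be within statistical distance $2^{-\kappa}$ of the ideal noise.

| Construction | Coins | Circuit size | SD |
|---|---|---|---|
| Bitwise [3, 4] | $O(\kappa(\log t+\log\kappa))$ | same order | ✓ |
| VDDLM [1] | $O(\kappa+\log\frac\Delta\xi(\log t+\log\kappa))$ | same order | ✗ |
| Inversion by table (folklore) | $\kappa+\log t+O(\log\kappa)$ | polynomial in $t,\kappa$ | ✓ |
| Inversion by fast logarithms [9] | $O(\kappa+\log t)$ | $(\kappa+\log t)\,\mathrm{polylog}(\kappa+\log t)$ | ✓ |
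| **This work** | $\kappa+\log t+o(\kappa)$ | $O(\kappa+\log t)$ | ✓ |

As the table shows, a small number of coins alone can be obtained by inversion. What is new here is linear size, together with an essentially optimal number of coins. Methods that evaluate a logarithm or an exponential to full precision face an obstacle, since no linear-size circuit is known even for integer multiplication. Our circuit never multiplies long numbers.

The closest work is VDDLM, which refines the bitwise sampler of Dwork et al. [3]. Wei et al. [4] build a Gaussian sampler on the bitwise one by rejection, and Fu and Wang [5] parallelize it. Champion, shelat and Ullman [6] reduce the amortized cost of biased coins in large batches. The samplers of [7, 8] handle general distributions, at a cost that grows polynomially with the scale. Exact samplers [10, 11, 12] and randomness-efficient mechanisms [13, 14] mainly control expected costs. To our knowledge, no earlier construction has linear worst-case size for one sample of either distribution at all scales.

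We use several classical ideas. Reading a Taylor series as a mixture goes back to Marsaglia [15]. Replacing a rejection loop by one test and a fallback is the acceptance–complement method of Kronmal and Peterson [16]. Tossing a biased coin by reading a digit at a geometric position, and realizing products as conjunctions of coins, are standard [10, 17]. Several biased coins already share a pool of randomness in [3, 6]. Our lookup tables use Shannon's method [18]. Lemma B.1 is an elementary relative of the multiselection circuits of Holmgren and Rothblum [19].

## 2 Preliminaries

Logarithms are in base 2, and $[m]=\{0,\dots,m-1\}$. We write $U_C$ for the uniform distribution on a finite set $C$. Statistical distance is half the $L_1$ distance. The notation $\tilde O$ hides polylogarithmic factors. All implied constants are absolute, and in particular independent of $t$.

### 2.1 Differential Privacy

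A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta$ for all neighbouring databases $D,D'$ and all events $A$. For $p\in\{1,2\}$ and real $t\ge1$, define

$$P_{p,t}(x)=\frac{e^{-|x/t|^p}}{N(t)},\qquad N(t)=\sum_{x\in\mathbb Z}e^{-|x/t|^p}.$$

We write $P$ when $p$ and $t$ are fixed. The case $p=1$ is the discrete Laplace distribution. Adding it independently to each coordinate of an integer query of $L_1$ sensitivity $\Delta$, with $t=\Delta/\epsilon$, gives $(\epsilon,0)$-DP [1, 20]. The case $p=2$ is the discrete Gaussian with variance parameter $t^2/2$ [11]. Since $\int_0^\infty e^{-(x/t)^p}dx\in[t/2,t]$, we have

$$t/2\le N(t)\le1+2t.\tag{2}$$

### 2.2 Circuit Primitives

A *sampling circuit* is a Boolean circuit of fan-in two whose inputs are independent fair coins. Its *size* is the number of inputs plus the number of gates.

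The following operations have standard circuits of size $O(A)$ and polylogarithmic depth [21]:

- selecting one of $A$ bits;
- converting an integer at most $A$ to one-hot or unary form;
- finding the first 1 in, or the Hamming weight of, a string of $A$ bits.

Batcher's network [22] sorts $A$ words with $O(A\log^2(2A))$ comparators in polylogarithmic depth.

A *geometric variable* $G$ has $\Pr[G=i]=2^{-i}$ for $i\ge1$. Thus $\Pr[G>E]=2^{-E}$ for every integer $E\ge0$.

A *binomial coin of capacity $A$* takes integers $0\le b\le a\le A$ and outputs 1 with probability exactly $\binom ab2^{-a}$. It keeps the first $a$ of $A$ fresh coins and tests whether exactly $b$ of them are 1. Its size is $O(A+1)$.

The *Elias code* [23] encodes $v\ge1$ as $\lfloor\log v\rfloor$ zeros followed by $v$ in binary. It is prefix-free, and its length $\ell(v)=2\lfloor\log v\rfloor+1$ satisfies

$$\ell(v)\le2v,\qquad\ell(v)\le v/2+3.\tag{3}$$

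An *Elias draw* with cap $W$ decodes a prefix of $\ell(W)$ fresh coins. It returns each $v\le W$ with probability exactly $2^{-\ell(v)}$, and fails otherwise.

## 3 Decomposition of the Noise Distribution

### 3.1 Parameter Selection

Fix $p$, $t$ and an integer $\kappa\ge4$. Let $n=\max\{\kappa+3,n_0\}$, where $n_0$ is a sufficiently large absolute constant. Let $T$, $X$ and $\Lambda$ be the least powers of two with $T\ge t$, $X\ge Tn^{1/p}$ and $\Lambda\ge\log n$. Set

$$H=2^{38},\qquad K=\lceil4n/\log\log n\rceil,\qquad W=4n.$$

Partition $[0,X)$ into the intervals $[0,T),[T,2T),[2T,4T),\dots,[X/2,X)$. Cut each of these, of length $\lambda$ say, into equal pieces of length

$$w=\max\{1,\min\{\lambda/H,\;X/\Lambda\}\}.$$

A piece $[a,b)$ and a sign bit $\sigma$ define a *cell* $I$. Its elements are indexed by $z\in[w]$. They are $x=a+z$ if $\sigma=0$, and $x=-1-a-z$ if $\sigma=1$. In both cases $|x|=a+z+\sigma$.

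The cells partition the integers in $[-X,X)$. There are at most $2H(1+\log(X/T))+2\Lambda=O(\log n)$ of them. In each cell, $w$ is a power of two dividing $a$ and $b$, and $X/w=O(n)$.

For a cell with $w\ge2$, let $w'$ be the least power of two with $w'\ge2b$, and put

$$\beta_I=wP(b),\qquad\alpha_I=\begin{cases}w/t&p=1,\\ww'/t^2&p=2.\end{cases}$$

Choose a power of two $c_I$, with a possibly negative exponent, such that

$$\exp(2^{26}\alpha_I)-1\le c_I\le4\big(\exp(2^{26}\alpha_I)-1\big).\tag{4}$$

For a cell with $w=1$, put $\beta_I=P(I)$ and $\alpha_I=c_I=0$. In every case $\beta_I\le P(I)$.

**Lemma 3.1.** *If $w\ge2$, then $\Omega(n^{-2})\le\alpha_I\le32n/\log n$. Moreover, $\sum_I\beta_Ic_I\le17/32$.*

The proofs for this section are in Appendix A.

### 3.2 A Mixture of Subcubes

Fix a cell with $w\ge2$, and let $z_1,\dots,z_{\log w}$ be the bits of $z$, most significant first. Define

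$$y_1=\frac{b-|x|}{w}=(0.\bar z_1\cdots\bar z_{\log w}\,\bar\sigma\bar\sigma\cdots)_2,\qquad y_2=\frac{b+|x|}{w'}=(0.v\,z_1\cdots z_{\log w}\,\sigma\sigma\cdots)_2.\tag{5}$$

Here a bar denotes negation, and $v$ is the integer $(a+b)/w$ written with $\log(w'/w)$ bits. The expansions follow from $b-|x|=(w-1-z)+(1-\sigma)$ and $b+|x|=(a+b)+z+\sigma$. We always use these expansions, so each digit is a constant, a bit of $z$, or a negated bit of $z$. Since $\alpha_I\prod_{h\le p}y_h=(b^p-|x|^p)/t^p$,

$$P(x)=\frac{\beta_I}{w}\exp\Big(\alpha_I\prod_{h=1}^py_h\Big)\qquad(x\in I).\tag{6}$$

We expand (6) into monomials in the digits. A *profile* is a nonempty list $\pi=((i_1,k_1),\dots,(i_R,k_R))$ of *positions* $i_1>\dots>i_R\ge1$ and *multiplicities* $k_r\ge1$. Its *order* is $k=\sum_rk_r$, and its *weight* is $\|\pi\|=\sum_ri_rk_r$. Put

$$\mu(\pi)=\frac{k!}{k_1!\cdots k_R!}\,2^{-\|\pi\|}.$$

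This is the probability that, among $k$ independent geometric variables, each value $i_r$ occurs exactly $k_r$ times.

A *term* $\tau=(I,\pi_1,\dots,\pi_p)$ consists of a cell with $w\ge2$ and $p$ profiles of a common order $k$. Let $C_\tau$ be the set of $x\in I$ such that, for each $h\le p$, the digits of $y_h$ at all positions of $\pi_h$ equal 1. This set is either empty or a subcube, obtained by fixing some bits of $z$. Define

$$\omega_\tau=\beta_I\,\frac{|C_\tau|}{w}\,\frac{\alpha_I^k}{k!}\prod_{h=1}^p\mu(\pi_h).\tag{7}$$

A term is *admissible* if $C_\tau\neq\emptyset$, $k\le K$, and $\|\pi_h\|\le W$ for each $h$.

**Example 3.2.** Let $p=1$ and $w\ge32$. The profile $((5,1),(2,3))$ has order 4, weight 11 and $\mu=4\cdot2^{-11}$. Its subcube is given by $z_2=z_5=0$.

**Lemma 3.3.** *The measure $\sum_I\beta_IU_I+\sum_{\tau\text{ admissible}}\omega_\tau U_{C_\tau}$ is pointwise at most $P$. Its total mass is $1-\zeta$ for some $\zeta\le3\cdot2^{-n}$.*

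The positions of a profile are distinct, so $R(R+1)/2\le\|\pi\|$. A profile of weight at most $W$ therefore has at most $R_0=\lfloor\sqrt{2W}\rfloor$ entries. This is why admissible terms have short descriptions.

## 4 The Linear-Size Sampler

The circuit must select each admissible term with probability $\omega_\tau$, but it cannot afford to compute this number. Instead, we factor $\omega_\tau$ into probabilities of inexpensive coins and a power of two. Only the exponent of that power is computed.

### 4.1 Coin Gadgets

The first gadget tosses logarithmically many arbitrary biased coins for roughly the price of one.

**Lemma 4.1 (Constant coins).** *Let $q_1,\dots,q_m\in[0,1]$ be public, with $m=O(\log n)$. There is a circuit of size $O(n)$ with $n+O(n/\log n)$ coins whose output is within statistical distance $2^{-n}$ of $(B_1,\dots,B_m,G)$. Here $B_j$ is Bernoulli$(q_j)$, $G$ is geometric, and all are independent.*

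The other two gadgets are exact.

**Lemma 4.2 (Multinomial coin).** *There is a circuit of size $O(\sqrt{KW})$ that takes a profile $\pi$ of order $k\le K$ and weight at most $W$. It computes an integer $L'(\pi)\le\|\pi\|/2+3k$, and outputs a bit that is 1 with probability*

$$f(\pi)=\frac{k!}{k_1!\cdots k_R!}\,2^{-L'(\pi)}.$$

**Lemma 4.3 (Taylor coin).** *There is a circuit of size $O(K)$, using fair coins and $O(\log n)$ independent coins of public bias, that takes a cell $I$ with $w\ge2$ and an integer $1\le k\le K$. It computes an integer $S=S(I,k)$, and outputs a bit that is 1 with probability $g(k)$, where*

$$2^Sg(k)=\alpha_I^k/k!,\qquad g(k)\ge2^{-6k}.$$

All three circuits have depth $\mathrm{polylog}\,n$. They are constructed in Appendix B.

### 4.2 Additive Noise Sampling Circuit

To propose a profile, we obtain $R$ and then $i_1,k_1,\dots,i_R,k_R$ from independent Elias draws with cap $W$, failing if $R>R_0$. Each profile of weight at most $W$ is proposed with probability $2^{-L(\pi)}$, where

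$$L(\pi)=\ell(R)+\sum_r\big(\ell(i_r)+\ell(k_r)\big)\le\|\pi\|/2+7k.\tag{8}$$

The inequality follows from (3) and $R\le k$.

**Algorithm 1: Sampling $P_{p,t}$**

1. Draw a cell $I$ with probability $\beta_Ic_I$. With the remaining probability, go to Step 6.
2. Propose $\pi_1,\dots,\pi_p$ independently. Unless $\tau=(I,\pi_1,\dots,\pi_p)$ is an admissible term, go to Step 6.
3. Toss the Taylor coin for $(I,k)$ and the multinomial coin for each $\pi_h$. Draw a geometric variable $G$.
4. Let $F$ be the number of bits of $z$ fixed by $C_\tau$, and compute
$$E=F+\log c_I-S+\sum_{h=1}^p\big(\|\pi_h\|-L(\pi_h)-L'(\pi_h)\big).$$
5. If all $p+1$ coins are 1 and $G>E$, *accept* $\tau$: set $C=C_\tau$ and go to Step 7.
6. Draw a cell $J$ with probability $\beta_J/\beta$, where $\beta=\sum_I\beta_I$, and set $C=J$.
7. Output a uniform element of $C$.

Step 1 is well defined by Lemma 3.1. All draws use independent randomness. The *implemented circuit* takes its publicly biased coins and $G$ from Lemma 4.1. It evaluates every step once and realizes the branches with multiplexers, so it has no loop and exposes no acceptance bit.

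**Lemma 4.4.** *Algorithm 1 accepts each admissible term $\tau$ with probability exactly $\omega_\tau$.*

*Proof.* We first check that $E\ge0$. By (8) and Lemma 4.2, $L(\pi_h)+L'(\pi_h)-\|\pi_h\|\le10k$. Using $F\ge0$, $p\le2$, Lemma 4.3 and (4),

$$2^{-E}\le\frac{2^{20k}\,2^S}{c_I}\le\frac1{c_I}\cdot\frac{(2^{26}\alpha_I)^k}{k!}\le1.$$

Hence $\Pr[G>E]=2^{-E}$. The probability of proposing and accepting $\tau$ is therefore

$$\beta_Ic_I\cdot\prod_h2^{-L(\pi_h)}\cdot g(k)\prod_hf(\pi_h)\cdot2^{-E}=\beta_I\,2^{-F}\cdot2^Sg(k)\cdot\prod_hf(\pi_h)\,2^{L'(\pi_h)-\|\pi_h\|}.$$

Since $2^{-F}=|C_\tau|/w$, the right-hand side equals (7). ∎

### 4.3 Analysis

#### 4.3.1 Accuracy and Privacy

**Theorem 4.5.** *The output of the implemented circuit is within statistical distance $2^{-\kappa}$ of $P_{p,t}$, and has absolute value at most $X=O(t\kappa^{1/p})$.*

*Let $\mathcal Q$ be a $\mathbb Z^d$-valued query of $L_1$ sensitivity $\Delta$, and let $d^*=\min\{d,\Delta\}$. If adding independent samples of $P_{p,t}$ to the coordinates of $\mathcal Q$ is $(\epsilon,\delta_0)$-DP, then adding independent outputs of the circuit is $\big(\epsilon,\ \delta_0+(1+e^\epsilon)d^*2^{-\kappa}\big)$-DP.*

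*Proof.* By Lemmas 3.3 and 4.4, Algorithm 1 reaches Step 6 with probability $\beta+\zeta$. Its output distribution is

$$\sum_{\tau\text{ admissible}}\omega_\tau U_{C_\tau}+\frac{\beta+\zeta}{\beta}\sum_I\beta_IU_I.$$

This distribution and $P$ both dominate the measure of Lemma 3.3, so their distance is at most $\zeta\le3\cdot2^{-n}$. Lemma 4.1 adds $2^{-n}$. Rounding the two cell distributions, as in Appendix C, adds at most $2\cdot2^{-n}$. The total is at most $6\cdot2^{-n}\le2^{-\kappa}$. The output register holds only integers in $[-X,X)$.

The answers on two neighbouring databases differ in at most $d^*$ coordinates. The other noisy coordinates are independent of these and have the same distribution under both databases, so appending them is post-processing. On the differing coordinates, the implemented mechanism $\widehat{\mathcal M}$ and the ideal mechanism $\mathcal M$ are within distance $\eta=d^*2^{-\kappa}$. For any event $A$ on these coordinates,

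$$\Pr[\widehat{\mathcal M}(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta_0+\eta\le e^\epsilon\Pr[\widehat{\mathcal M}(D')\in A]+\delta_0+(1+e^\epsilon)\eta.\qquad∎$$

Utility is preserved as well. By coupling, the $j$th absolute moment of the implemented noise exceeds the ideal one by at most $2^{-\kappa}X^j$.

#### 4.3.2 Circuit Complexity

**Theorem 4.6 (Main theorem).** *For every $p\in\{1,2\}$, real $t\ge1$ and integer $\kappa\ge4$, the implemented circuit samples $P_{p,t}$ within statistical distance $2^{-\kappa}$ with*

$$\text{size }O(\kappa+\log t),\qquad\text{depth }\mathrm{polylog}\,\kappa,\qquad\kappa+\log t+O\Big(\frac{\kappa}{\sqrt{\log\log\kappa}}\Big)\text{ coins}.$$

*If $t^p$ is rational, the circuit can be constructed in time polynomial in $\kappa$ and the bit length of $t^p$.*

*Proof sketch.* One instance of Lemma 4.1 supplies all publicly biased coins. The exact gadgets have size $o(n)$. Proposing and checking a term involves only $O(\sqrt n)$ short integers. In Step 7, the $r$th position of a profile is at most $W/r$, which allows the fixed bits to be written into a random word in linear size. Appendix C gives the full proof. ∎

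**Proposition 4.7.** *Let $0<\epsilon\le1$ and $0<\delta\le1/4$. For integer queries of $L_1$ sensitivity $\Delta\ge1$ in any dimension, the discrete Laplace mechanism of scale exactly $\Delta/\epsilon$ has an $(\epsilon,\delta)$-DP implementation whose sampling circuit has size*

$$O\Big(\log\frac1\delta+\log\frac\Delta\epsilon\Big)$$

*per dimension. Each noise coordinate is within statistical distance $\delta$ of the ideal one.*

*Proof.* Apply Theorems 4.5 and 4.6 with $p=1$, $t=\Delta/\epsilon$, $\delta_0=0$ and $\kappa=\lceil\log(4d^*/\delta)\rceil$. Then use $1+e^\epsilon<4$ and $d^*\le\Delta/\epsilon$. ∎

For example, when $\log\frac1\delta$ and $\log\frac\Delta\epsilon$ are both $\Theta(\kappa)$, the expression in (1) is at least quadratic in $\kappa$, while our bound is linear. When $\log\frac\Delta\xi=O(\sqrt\kappa)$, the bound (1) is already linear. The gain there is that the tolerance disappears and the noise becomes statistically close to the ideal noise.

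The VDDP protocol accepts any deterministic circuit on fair coins. Each Boolean gate costs one quadratic constraint, and each pseudorandom coin in [1] costs a constant number of constraints. Substituting our circuit therefore gives a noise-generation statement with $O(\kappa+\log t)$ constraints per dimension, for both Laplace and Gaussian noise.

#### 4.3.3 Optimality

**Theorem 4.8.** *Let $Z$ be an integer-valued function of $B$ fair coins.*

1. *Suppose $Z$ is within statistical distance $2^{-\kappa}$ of $P_{p,t}$, where $\kappa\ge2$. Then $B\ge\kappa+\log t-2$ if $p=1$, and $B\ge\kappa+\log t-3\sqrt\kappa-4$ if $p=2$.*
2. *Suppose adding $Z$ is $(\epsilon,\delta)$-DP for all integer queries of sensitivity at most $\Delta$, where $\Delta$ is a positive integer and $0<\delta\le1/2$. Then $B\ge\log(\Delta/\delta)-1$.*

*Proof.* All probabilities of $Z$ are multiples of $2^{-B}$.

(1) A point with $P(x)\le2^{-B-1}$ contributes at least $P(x)$ to the $L_1$ distance. Since that distance is less than 1, there is a largest $x_0\ge0$ with $P(x_0)>2^{-B-1}$. By symmetry, $\sum_{x>x_0}P(x)\le2^{-\kappa}$.

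For $p=1$, this sum equals $P(x_0)/(e^{1/t}-1)>2^{-B-2}t$, which gives the claim.

For $p=2$, suppose first that $x_0>t\sqrt\kappa$. Then (2) gives $2^{-B-1}<2e^{-\kappa}/t$, which suffices. Otherwise, $P(x_0+j)\ge P(x_0)e^{-2\sqrt\kappa-1}$ for $1\le j\le\lfloor t\rfloor$. Hence $2^{-\kappa}>2^{-B-2}\,t\,e^{-2\sqrt\kappa-1}$, and the claim follows by taking logarithms.

(2) Suppose the support of $Z$ meets $m$ residue classes modulo $\Delta$, and let $A$ be their union. Privacy gives $\Pr[Z+s\notin A]\le\delta$ for each $s\in[\Delta]$. Averaging over $s$ yields $m\ge(1-\delta)\Delta\ge\Delta/2$.

Let $M$ consist of the largest support point in each of these classes. Then $Z+\Delta$ lies in $M+\Delta$ with probability at least $m2^{-B}$, whereas $Z$ never does. Thus $\delta\ge m2^{-B}\ge\Delta2^{-B-1}$. ∎

Size is at least the number of coins, so part 1 matches both the size and the coin count of Theorem 4.6. When $\delta\le\min\{\epsilon,1/4\}$, part 2 gives $B\ge\frac14(\log\frac1\delta+\log\frac\Delta\epsilon)$. This matches Proposition 4.7 regardless of the noise distribution.

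## 5 Limitations and Discussion

Our results are asymptotic, and we report no experiments. The constants $H$ and $n_0$ were chosen to keep the proofs short and are very large. We therefore claim no speedup over VDDLM at present-day parameters. For Laplace noise with $t\le\kappa^{O(1)}$, there is a much simpler route to linear size: the bitwise sampler then needs only $O(\log\kappa)$ biased coins, and Lemma 4.1 supplies them directly.

The lower bounds concern one sample of additive noise and worst-case coin counts. They do not apply to the amortized cost of a batch, to the non-additive mechanisms of [13, 14], or to proof systems that process many bits in one field operation. We also leave open whether linear size is compatible with an $O(\log\kappa)$ second-order term in the coin count.

## 6 Conclusions

Discrete Laplace and discrete Gaussian noise can be generated by fixed circuits whose size is linear in the security parameter and the bit length of the scale, from an essentially minimal number of coins. This removes the product term and the budget tolerance from the VDDLM bound, and provides a Gaussian sampler without rejection loops. Reducing the constants is the main remaining step toward practical use.

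## References

1. H. Sun and X. He. VDDP: Verifiable distributed differential privacy under the client-server-verifier setup. arXiv:2504.21752.
2. A. Biswas and G. Cormode. Interactive proofs for differentially private counting. CCS 2023.
3. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT 2006.
4. C. Wei, R. Yu, Y. Fan, W. Chen and T. Wang. Securely sampling discrete Gaussian noise for multi-party differential privacy. CCS 2023.
5. Y. Fu and T. Wang. Revisiting continuous noise sampling for multi-party differential privacy. arXiv:2608.27766.
6. J. Champion, a. shelat and J. Ullman. Securely sampling biased coins with applications to differential privacy. CCS 2019.
7. O. Franzese et al. Secure noise sampling for differentially private collaborative learning. CCS 2025.
8. Z. R. Bell and A. Thudi. Report on the trimmed-tree Knuth–Yao algorithm. IACR Cryptology ePrint Archive, May 2025.
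9. R. P. Brent. Fast multiple-precision evaluation of elementary functions. J. ACM, 1976.
10. D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.
11. C. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.
12. C. F. F. Karney. Sampling exactly from the normal distribution. ACM Trans. Math. Softw., 2016.
13. C. Canonne, F. Su and S. Vadhan. The randomness complexity of differential privacy. ITCS 2025.
14. N. Kalinin and R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320.
15. G. Marsaglia. Generating exponential random variables. Ann. Math. Statist., 1961.
16. R. Kronmal and A. Peterson. A variant of the acceptance-rejection method for computer generation of random variables. J. Amer. Statist. Assoc., 1981.
17. P. Flajolet, M. Pelletier and M. Soria. On Buffon machines and numbers. SODA 2011.
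18. C. E. Shannon. The synthesis of two-terminal switching circuits. Bell Syst. Tech. J., 1949.
19. J. Holmgren and R. Rothblum. Linear-size Boolean circuits for multiselection. CCC 2024.
20. A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. SIAM J. Comput., 2012.
21. I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.
22. K. E. Batcher. Sorting networks and their applications. AFIPS 1968.
23. P. Elias. Universal codeword sets and representations of the integers. IEEE Trans. Inf. Theory, 1975.

## Appendix A. Details of the Decomposition

**Proof of Lemma 3.1.** Let $w\ge2$. Then $w\le X/\Lambda$, $w'\le2X$ and $X/t\le4n^{1/p}$, so $\alpha_I\le32n/\log n$. In the other direction, $\alpha_I\ge(w/X)^p=\Omega(n^{-2})$.

Put $\rho(x)=\max\{1,|x|/t\}$ and take any $x\in I$. The interval from which $I$ was cut has length $\lambda\le\max\{T,a\}\le2t\rho(x)$. Hence

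$$w\le2t\rho(x)/H,\qquad b=a+w\le2t\rho(x),\qquad w'\le4b\le8t\rho(x).$$

It follows that $\alpha_I\le16\rho(x)^p/H$, that is, $2^{26}\alpha_I\le\rho(x)^p/256$. By (4), the bound $\beta_I\le P(I)$ and convexity of the exponential,

$$\sum_I\beta_Ic_I\le4\,\mathbb E_{x\sim P}\big[e^{\rho(x)^p/256}-1\big]\le\frac4{128}\,\mathbb E_{x\sim P}\big[e^{\rho(x)^p/2}\big].$$

Since $\rho(x)^p\le1+|x/t|^p$, the last expectation is at most $e^{1/2}N(2^{1/p}t)/N(t)$. By (2), this is at most $10e^{1/2}<17$. ∎

**Proof of Lemma 3.3.** For $y=\sum_{i\ge1}y[i]2^{-i}$ with digits $y[i]\in\{0,1\}$, the multinomial theorem gives

$$y^k=\sum_{\pi\text{ of order }k}\mu(\pi)\prod_ry[i_r].$$

Expand the exponential in (6) and apply this identity to each $y_h^k$. All summands are nonnegative, so they may be rearranged. On $[-X,X)$ we obtain

$$P=\sum_I\beta_IU_I+\sum_{\tau:\,C_\tau\ne\emptyset}\omega_\tau U_{C_\tau}.$$

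This proves the pointwise inequality. The missing mass has three sources.

*Points outside $[-X,X)$.* For $x\ge X$ we have $(x/t)^p\ge n+(x-X)/t$. By (2) and $1-e^{-1/t}\ge1/(2t)$, these points have mass at most

$$\frac2{N(t)}\cdot\frac{e^{-n}}{1-e^{-1/t}}\le8e^{-n}\le2^{-n}.$$

*Terms of order greater than $K$.* The values $\mu(\pi)$ of a fixed order sum to 1. The terms of order $k$ in $I$ therefore have mass at most $\beta_I\alpha_I^k/k!$. For $k>K$ and $n\ge n_0$, Lemma 3.1 gives

$$\alpha_I^k/k!\le(e\alpha_I/K)^k\le(\log n)^{-k/2}.$$

Since $\sum_I\beta_I\le1$, the total is at most $(\log n)^{-K/2}\le2^{-2n}$.

*Terms with a profile of weight greater than $W$.* A geometric variable satisfies $\mathbb E[2^{G/2}]=1/(\sqrt2-1)<3$. By Markov's inequality,

$$\sum_{\pi\text{ of order }k,\ \|\pi\|>W}\mu(\pi)=\Pr[G_1+\dots+G_k>W]\le3^k2^{-2n}.$$

These terms have mass at most $p\,2^{-2n}\max_Ie^{3\alpha_I}$, which is at most $2^{-n}$ by Lemma 3.1.

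Adding the three bounds gives $\zeta\le3\cdot2^{-n}$. ∎

## Appendix B. Details of the Gadgets

**Proof of Lemma 4.1.** We first generate $m+1$ geometric variables. Cut an infinite stream of coins into blocks of length $\lambda=\lceil n/\log^2n\rceil$. To produce one variable, read blocks up to and including the next nonzero one. Return the position of the first 1 among the bits just read, and discard the rest of that block. The resulting variables $G_1,\dots,G_{m+1}$ are independent and geometric.

The circuit keeps only the first $m+1+u$ blocks, where $u=\lceil\log^2n\rceil+1$. These contain $n+O(n/\log n)\le2n$ coins. They suffice unless at least $u$ of them are zero. That event has probability at most

$$2^{m+1+u}\,2^{-u\lambda}\le2^{-n},$$

because $(u-1)\lambda\ge n$ and $\lambda\ge m+1+u$ for $n\ge n_0$. Finding the first 1 of every block costs $O(n)$ gates in total. The variables are then computed from these short summaries with $\mathrm{polylog}\,n$ gates.

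Set $G=G_{m+1}$. Write $q_j=\sum_{i\ge1}q_j[i]2^{-i}$ in binary and set $B_j=q_j[G_j]$. This bit is Bernoulli$(q_j)$.

It remains to compute each $B_j$, a fixed function of an integer at most $2n$, with $O(n/\log n)$ gates. Let $s=\lfloor\log(\frac12\log n)\rfloor$. Compute all $2^{2^s}\le\sqrt n$ Boolean functions of the $s$ low bits of $G_j$, using $\tilde O(\sqrt n)$ gates. For each value of the high bits, $B_j$ is one of these functions. A multiplexer with $O(n/2^s)=O(n/\log n)$ inputs selects it. The $m$ lookups together cost $O(n)$. ∎

**Proof of Lemma 4.2.** Sort the multiplicities as $k_{(1)}\ge k_{(2)}\ge\cdots$, padding with zeros to length $R_0$. The positions are distinct positive integers, so the rearrangement inequality gives

$$\sum_rr\,k_{(r)}\le\|\pi\|\le W.\tag{9}$$

Define $L'(\pi)=\sum_r\ell(r)k_{(r)}$. By (3) and (9), $L'(\pi)\le\|\pi\|/2+3k$.

Monotonicity gives $k_{(r)}\le K/r$, and together with (9) it gives $k_{(r)}\le2W/r^2$. Taking the geometric mean of these bounds,

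$$k_{(r)}\le A_r:=\lfloor\sqrt{2KW}\,r^{-3/2}\rfloor.$$

Consider the binary tree formed by the Elias codewords of $1,\dots,R_0$. Leaf $r$ has depth $\ell(r)$. For a node $v$, let $m(v)$ be the sum of $k_{(r)}$ over the leaves below it, and let $A(v)$ be the corresponding sum of $A_r$. A missing child has $m=0$.

At each internal node $v$, with left child $v0$, toss a binomial coin of capacity $A(v)$ with success probability $\binom{m(v)}{m(v0)}2^{-m(v)}$. Output the conjunction of these coins. The binomial coefficients telescope to $k!/\prod_rk_{(r)}!$. The exponents sum to $\sum_r\ell(r)k_{(r)}=L'(\pi)$. The success probability is therefore $f(\pi)$.

The capacities do not depend on $\pi$, and their sum is

$$\sum_r\ell(r)A_r\le\sqrt{2KW}\sum_{r\ge1}\ell(r)r^{-3/2}=O(\sqrt{KW}).$$

Sorting and computing the sums take a further $\tilde O(\sqrt n)$ gates. ∎

**Proof of Lemma 4.3.** Let $\vartheta=(T/t)^p$. Since $w$, $w'$ and $T$ are powers of two, $\alpha_I=\vartheta2^{s_I}$ for an integer $s_I$. By Lemma 3.1, $|s_I|=O(\log n)$.

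Let $M$ be the least power of two with $M\ge k$, so that $M\le2k-1$. Put $j=M-k$ and $j_s=j\bmod2^{s+1}$. Let $\mathrm{bits}(j)$ be the set of exponents in the binary expansion of $j$. By telescoping,

$$j!=\prod_{s\in\mathrm{bits}(j)}(2^s)!\binom{j_s}{2^s}.$$

Combining this with $1/k!=\binom Mk\,j!/M!$ gives

$$\frac{\alpha_I^k}{k!}=2^{ks_I}\cdot\frac1{M!}\binom Mk\prod_{s\in\mathrm{bits}(k)}\vartheta^{2^s}\prod_{s\in\mathrm{bits}(j)}(2^s)!\binom{j_s}{2^s}.\tag{10}$$

Apart from $2^{ks_I}$ and the binomial coefficients, each factor belongs to one of the three public lists

$$\big(1/(2^s)!\big)_s,\qquad\big(\vartheta^{2^s}\big)_s,\qquad\big((2^s)!\big)_s,\qquad0\le s\le\log(2K).$$

No list entry is used twice in (10). Write each entry as $q2^u$ with $q\in[1/2,1)$ and $u\in\mathbb Z$, and give it its own coin of bias $q$. Write each binomial coefficient $\binom ab$ as $2^a$ times the success probability of a binomial coin.

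The circuit outputs the conjunction of the coins for the factors present in (10). It sets $S$ to the sum of their exponents and $ks_I$. Then $2^Sg(k)=\alpha_I^k/k!$.

At most $1+k+j\le2k$ list entries are used, and each of their coins succeeds with probability at least $1/2$. The upper indices of the binomial coefficients sum to at most $M+2j\le4k$. Hence $g(k)\ge2^{-6k}$.

One binomial coin of capacity $2K$, and one of capacity $2^{s+1}$ for each $2^s\le K$, suffice for all $k$. Their total size is $O(K)$. Every exponent has $O(\log n)$ bits, so the remaining logic has size $\mathrm{polylog}\,n$. ∎

The last gadget writes a short list of positions into a long word.

**Lemma B.1.** *Let $R=O(\sqrt V)$. There is a circuit of size $O(V)$ and depth $\mathrm{polylog}\,V$ that takes integers $j_1,\dots,j_R$ with $0\le j_r\le V/r$ and outputs the indicator vector of $\{j_1,\dots,j_R\}\setminus\{0\}$.*

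*Proof.* Let $Q=2^g$. We first turn $Q$ keys from $\{0,\dots,Q\}$ into their indicator vector on $[Q]$. Sort the pairs $(\text{key},1)$ lexicographically together with the constant pairs $(b,0)$ for $b\in[Q]$. A value $b$ occurs as a key exactly when $(b,0)$ is immediately followed by $(b,1)$. Record this in a flag, and sort again by second and then first coordinate. The first $Q$ records now carry the indicator vector. This *base circuit* has size $O(Q(g+1)^3)$.

Now consider the inputs with $Q\le r<2Q$, padded with zeros if necessary. Each is at most $V/Q$. Write $j_r=Qa_r+b_r$ with $b_r\in[Q]$ and $a_r\in[A]$, where $A=\lfloor V/Q^2\rfloor+1$. Convert each $a_r$ to one-hot form, at total cost $O(QA)$.

For every $a\in[A]$, run the base circuit on the keys that equal $b_r$ when $a_r=a$ and equal $Q$ otherwise. Concatenating the results gives the indicator vector of this group of inputs. The cost is

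$$O\big(AQ(g+1)^3\big)=O\big((V2^{-g}+2^g)(g+1)^3\big).$$

Summing over $0\le g\le\log R$ gives $O(V)$. The group vectors have total length $O(V)$, so their bitwise OR also costs $O(V)$. Finally, discard position 0. ∎

## Appendix C. Proof of Theorem 4.6

The accuracy claim is Theorem 4.5. We account for each part of the circuit.

**Publicly biased coins.** A public distribution on $O(\log n)$ outcomes is sampled with one biased coin per outcome. The bias is the probability of that outcome given that no earlier one occurs, and the first success is returned. Steps 1 and 6 and the Taylor coin thus need $O(\log n)$ publicly biased coins in all. One instance of Lemma 4.1 supplies them and $G$, with $O(n)$ gates and $n+O(n/\log n)$ fair coins.

**Proposals and exact gadgets.** Each profile is allotted $2R_0+1$ Elias draws, of which it uses the first $2R+1$. This takes $\tilde O(\sqrt n)$ gates and coins. Lemmas 4.2 and 4.3 contribute $O(\sqrt{KW}+K)=O(n/\sqrt{\log\log n})$ gates and coins. Their outputs are ignored when the proposal is not admissible.

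**Admissibility and the exponent.** For each cell, a table stores $\sigma$, $a/w$ and $\log(X/w)$. When $w\ge2$, it also stores

$$\min\{\log w,W\},\qquad\log(w'/w),\qquad(a+b)/w,\qquad s_I,\qquad\log c_I.$$

By Lemma 3.1 and $X/w=O(n)$, each entry has $O(\log n)$ bits, however large $t$ is.

From this row and (5), the circuit decides whether each listed position refers to a constant or to a bit of $z$, and to which one. The positions of $\pi_1$ force distinct bits to 0, and those of $\pi_2$ force distinct bits to 1. So $C_\tau$ is empty exactly when a listed constant digit is 0 or some bit is forced both ways. The second condition is tested by sorting. When $C_\tau$ is nonempty, $F$ is the number of listed nonconstant digits.

These tests, the checks on ordering, order and weight, and the computation of $E$ involve $O(\sqrt n)$ integers of $O(\log n)$ bits. They take $\tilde O(\sqrt n)$ gates.

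**The output.** Form $u=a+z$ in a register of $\log X$ fresh coins, numbered from 1 starting at the most significant. Overwrite its first $\log(X/w)=O(\log n)$ bits with $a/w$, taken from the selected cell.

If a term was accepted, the forced bits must also be written. The positions of a profile decrease, so $ri_r\le\|\pi\|\le W$. By (5), position $i_r$ can only force a bit $z_i$ with $i\le i_r$. The register index of that bit is

$$i+\log(X/w)\le W/r+O(\log n)\le2W/r,$$

since $r\le R_0$ and $n\ge n_0$.

Apply Lemma B.1 with $V=2W$ once per profile. Use the dummy index 0 for constant digits, for unused entries, and for all entries if no term was accepted. Truncate or pad the resulting masks to length $\log X$. Clear the bits selected by the first mask and, if $p=2$, set those selected by the second.

Output $\sigma$ followed by the bits of $u$, each XORed with $\sigma$. In two's complement, this is $u$ when $\sigma=0$ and $-1-u$ when $\sigma=1$. It is therefore uniform on $C$. This stage has size $O(n+\log X)$ and reads $\log X\le\log t+\log n+2$ coins.

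**Totals.** Since $n=\kappa+O(1)$, adding the contributions gives the stated size and coin count. There are a constant number of stages, each of depth $\mathrm{polylog}\,n$. Only bitwise operations touch the long register, so the depth does not depend on $t$.

**Construction.** Let $t^p$ be rational. The biases in Lemma 4.3 are then rationals of polynomial bit length, so their digits can be computed exactly. The slack in (4) allows $c_I$ to be chosen from an approximation.

The normalizer is $N(t)=(e^{1/t}+1)/(e^{1/t}-1)$ for $p=1$. For $p=2$, Poisson summation gives the rapidly convergent series $N(t)=t\sqrt\pi\sum_{j\in\mathbb Z}e^{-\pi^2t^2j^2}$. Each $\beta_I$ can therefore be computed to $O(n)$ bits in polynomial time.

This precision suffices, because $c_I\le2^{O(n)}$ and, by Lemmas 3.1, 3.3 and 4.4, $\beta\ge1-\zeta-17/32>1/3$. Round the distributions of Steps 1 and 6 to dyadic distributions, each within statistical distance $2^{-n}$ and without enlarging its support. Their conditional probabilities are then rational, and the required digits are computed exactly. This rounding error was included in Theorem 4.5. All remaining wiring is explicit. ∎
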